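# How far must test points travel? Minimax movement in nonsmooth multi-agent optimization via damped double averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test points of a distributed optimization algorithm are often implemented as set-points or prices, so moving them has a cost. The distributed subgradient method with double averaging (DSA₂) of Liu, Li and Shi guarantees a small objective error at the test points themselves. We ask how far those points must travel to reach error $\varepsilon$. For $L$-Lipschitz convex functions with a minimizer within Euclidean distance $D$, we determine the dimension-free minimax travel of a single agent exactly, over all randomized black-box methods with any number of iterations. On every fixed network the minimax travel is $D\sqrt{\tfrac12\ln(LD/\varepsilon)}+o(1)$. DSA₂ can travel $\Omega(D\ln(LD/\varepsilon))$. Damping its second averaging step brings every agent within $O(\delta D)+o(1)$ of the minimax value in $O((LD/\delta\varepsilon)^2)$ iterations, so optimal travel and optimal iteration complexity are compatible. The upper bound extends to arbitrary prox-functions, and both bounds extend to the prices in dual decomposition.

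## 1 Introduction

This paper concerns convex programs whose data are spread over a network and whose iterates are used while the computation is running. An iterate may be the position of a sensor or the price of a shared resource. Two forms of coupling between agents are common.

For *coupled costs*, distributed dual averaging [4] attains error $O(1/\sqrt t)$ at a running average. This order is optimal [6], and the optimal dependence on the network is now known in the Euclidean case [7, 8]. Liu, Li and Shi [1] argued that jumps at the test points can destabilize a system. Building on Nesterov and Shikhman [2], they obtained the same order at the test points of DSA₂.

For *coupled constraints*, the same iteration can be applied to the Lagrangian dual [1, 3]. The test points are then the prices to which the agents respond.

The second averaging step of DSA₂ has a further effect, which [1] does not examine. On a bounded set its $t$-th step has length $O(1/t)$, so the test points cover a distance of only $O(\ln t)$. This suggests a question. *What is the least distance that test points must cover, and does covering so little cost iterations?*

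A separate literature bounds the length of particular trajectories. Gradient flows of convex functions have length bounded in terms of the dimension [9]. Gupta, Balakrishnan and Ramdas [10] showed that, on quadratics in high dimension, the worst-case length of gradient descent and flow grows as the square root of the logarithm of the condition number. Brezis's estimate $\int t\|\dot x\|^2dt\le D^2/2$ [11], with the Cauchy–Schwarz inequality, gives the order $D\sqrt{\ln(LD/\varepsilon)}$ for the subgradient flow. That flow is not an oracle algorithm, however, and its usual discretizations zigzag. Movement is also studied in convex body chasing [12, 13], which has recently been used to bound oracle complexity [14]. The Euclidean bounds there grow with the dimension or the number of requests. To our knowledge, the minimax travel of black-box minimization has not been determined before.

The contribution has two parts.

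- We determine the minimax travel (Theorem 2). For one agent and $0<\varepsilon\le LD/4$ it equals
$$
S(\varepsilon)=D\,\frac{u+3/2}{\sqrt{2u+4}},\qquad\text{where } u\ge0 \text{ solves }\ \varepsilon=\frac{LD\,e^{-u}}{2\sqrt{2u+4}}. \tag{1}
$$
For $n$ agents it lies between $S(n\varepsilon)$ and $S(\varepsilon)$, whose difference vanishes as $\varepsilon\to0$.
- We give a damped form of DSA₂ that matches this value up to a small additive term, with non-ergodic error $O(1/\sqrt T)$ after $T$ iterations (Theorem 1). It also handles coupled constraints (Theorem 3).

**Table 1.** Worst-case cost of error $\varepsilon$ on a fixed network, with $L=D=1$.

| Method | Iterations | Travel |
|---|---|---|
| Dual averaging [4, 5] | $O(\varepsilon^{-2})$ | $\Omega(1/\varepsilon)$ (Section 6) |
| DSA₂ [1] | $O(\varepsilon^{-2})$ | $\Omega(\ln(1/\varepsilon))$ (Section 6) |
| Damped DSA₂ | $O(\delta^{-2}\varepsilon^{-2})$ | $\le\sqrt{\frac12\ln(1/\varepsilon)}+9\delta+o(1)$ |
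| Any method | unlimited | $\ge\sqrt{\frac12\ln(1/\varepsilon)}-o(1)$ |

*Notation.* $\|\cdot\|$ is a norm on $\mathbb R^m$ with dual norm $\|\cdot\|_*$. We write $x(j)$ for the $j$-th coordinate, $e_j$ for the $j$-th basis vector, $(\cdot)_+$ for the positive part and $\sigma_2$ for the second largest singular value.

## 2 Problem Statement and Preliminaries

### 2.1 Problem statement

The $n$ agents of a connected graph $\mathcal G$ solve
$$
\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^nf_i(x),
$$
where $\mathcal X\subseteq\mathbb R^m$ is closed, convex and contains $0$. A minimizer $x^*$ is assumed to exist, and $f^*=f(x^*)$.

**Assumption 1.** Each $f_i$ is convex. At any $x\in\mathcal X$, the oracle of agent $i$ returns $f_i(x)$ and a subgradient with $\|\nabla f_i(x)\|_*\le L$.

At time $t$, agent $i$ calls its oracle at its test point $x_{i,t}$, starting from $x_{i,0}=0$. A *method* is any rule, possibly randomized, that selects each test point from the oracle answers that can have reached the agent through $\mathcal G$. The *travel* of agent $i$ is
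$$
\ell_{i,t}=\sum_{k=1}^t\|x_{i,k}-x_{i,k-1}\|.
$$

**Definition 1.** Let $\tau$ be the first time at which $f(x_{i,\tau})-f^*\le\varepsilon$ for all $i$. The *$\varepsilon$-travel* of a run is $\max_i\ell_{i,\tau}$, or $\infty$ if there is no such time. A *Euclidean instance* has $\mathcal X=\mathbb R^m$ with $m$ arbitrary, the norm $\|\cdot\|_2$, and $\|x^*\|_2\le D$. The *minimax travel* $S_{\mathcal G}(\varepsilon)$ is the infimum over methods of the supremum over Euclidean instances of the expected $\varepsilon$-travel.

### 2.2 Double averaging

**Assumption 2.** The prox-function $d$ is continuous and $1$-strongly convex on $\mathcal X$ with respect to $\|\cdot\|$, and $d\ge d(0)=0$.

**Assumption 3.** The weight matrix $P=[p_{ij}]$ is doubly stochastic, vanishes off the diagonal and the edges of $\mathcal G$, and has $\sigma:=\sigma_2(P)<1$.

The map
$$
\Pi_\gamma(z)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\gamma d(x)\}
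$$
satisfies $\|\Pi_\gamma(z)-\Pi_\gamma(z')\|\le\|z-z'\|_*/\gamma$ [5, Lemma 1]. In DSA₂, each agent applies this map, with $\gamma$ proportional to $\sqrt t$, to its estimate of the accumulated subgradient. Its test point is the uniform average of all the points so obtained.

## 3 Damped Double Averaging

### 3.1 Development of the method

We keep the communication pattern of DSA₂, hold $\gamma$ constant, and free the weights of the second average.

**Algorithm 1 (damped DSA₂).** Choose $\gamma>0$ and $0=b_0<b_1\le b_2\le\cdots$. Set $z_{i,0}=\hat x_{i,0}=x_{i,0}=0$. For $t\ge1$, each agent computes
$$
\begin{aligned}
z_{i,t}&=\textstyle\sum_jp_{ij}z_{j,t-1}+\nabla f_i(x_{i,t-1}),\\
\hat x_{i,t}&=\Pi_\gamma(z_{i,t}),\\
x_{i,t}&=\frac{b_tx_{i,t-1}+\hat x_{i,t}}{b_t+1}.
\end{aligned}
$$

### 3.2 Relation to existing results

The first line is the accumulated form of the tracking scheme in [1], and DSA₂ uses $b_t=t$. General averaging weights appear in [2, 15], and their equivalence with heavy-ball momentum is used in [16].

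Lemma 3 below shows that the $t$-th step dissipates energy in proportion to $t-b_t$. The weights of DSA₂ are thus exactly those for which this term vanishes. A similar effect of extra damping is known for accelerated proximal gradient methods [17].

## 4 Travel and Convergence Analysis

### 4.1 Disagreement analysis

Following [1, 4], we use an auxiliary sequence. Let $g_t=\frac1n\sum_j\nabla f_j(x_{j,t})$ and $\bar z_t=\sum_{k<t}g_k$, and set $y_0=0$ and
$$
\hat y_t=\Pi_\gamma(\bar z_t),\qquad y_t=\frac{b_ty_{t-1}+\hat y_t}{b_t+1},\qquad v_t=\|y_t-y_{t-1}\|.
$$
Define
$$
\chi=\frac{3+\ln n}{1-\sigma},\qquad \rho_t=\frac L\gamma\min\{2t,\chi\},\qquad \rho=\frac{\chi L}\gamma,\qquad \nu=4L\rho .
$$

**Lemma 1.** Under Assumptions 1–3, both $\|\hat x_{i,t}-\hat y_t\|$ and $\|x_{i,t}-y_t\|$ are at most $\rho_t$. Moreover,
$$
v_t\le \frac L\gamma,\qquad \ell_{i,t}\le\sum_{k=1}^tv_k+\sum_{k=1}^t\frac{2\rho_k}{b_k+1}. \tag{2}
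$$

*Proof.* We have
$$
z_{i,t}-\bar z_t=\sum_{l<t}\sum_j\Big([P^l]_{ij}-\frac1n\Big)\nabla f_j(x_{j,t-1-l}),
$$
and $\sum_j|[P^l]_{ij}-1/n|\le\min\{2,\sqrt n\sigma^l\}$. Splitting at $l=\lceil \ln n/(2-2\sigma)\rceil$ shows that these bounds sum to at most $\chi$. The Lipschitz property of $\Pi_\gamma$ gives the first claim. The second follows by averaging, since $\rho_t$ is nondecreasing.

Next,
$$
(b_{t+1}+1)(y_{t+1}-y_t)=(\hat y_{t+1}-\hat y_t)+b_t(y_t-y_{t-1}),
$$
and $\|\hat y_{t+1}-\hat y_t\|\le L/\gamma$. Induction gives $v_t\le L/\gamma$. Finally, the $k$-th steps of $x_i$ and $y$ differ by $[(\hat x_{i,k}-\hat y_k)-(x_{i,k-1}-y_{k-1})]/(b_k+1)$. ∎

### 4.2 Basic inequalities

Define an upper estimate $H_t$ and a lower model $M_t$ of the objective by
$$
H_t=\frac1n\sum_jf_j(x_{j,t})+2L\rho,\qquad
M_t(x)=\frac1n\sum_j\big[f_j(x_{j,t})+\langle\nabla f_j(x_{j,t}),x-x_{j,t}\rangle\big].
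$$
Then $M_t\le f$, and Lemma 1 gives
$$
f(x_{i,t})\le f(y_t)+L\rho\le H_t\le f(y_t)+3L\rho. \tag{3}
$$
Let
$$
V_t(x)=\langle\bar z_t,x-\hat y_t\rangle+\gamma\big(d(x)-d(\hat y_t)\big).
$$
Strong convexity gives $V_t(x)\ge\frac\gamma2\|x-\hat y_t\|^2$, and $V_0=\gamma d$. Put $W_0=0$ and $W_t=V_{t+1}(y_t)$ for $t\ge1$. Terms multiplied by $b_0$ are read as zero.

**Lemma 2.** Under Assumptions 1–3, for all $x\in\mathcal X$,
$$
H_t-M_t(x)+b_t(H_t-H_{t-1})\le V_t(x)-V_{t+1}(x)+\nu\qquad(t\ge0), \tag{4}
$$
$$
b_t\big(\gamma v_t^2+H_t-H_{t-1}\big)\le W_{t-1}-W_t+\nu\qquad(t\ge1). \tag{5}
$$

*Proof.* The identity $V_{t+1}(x)=V_t(x)-V_t(\hat y_{t+1})+\langle g_t,x-\hat y_{t+1}\rangle$ and the lower bound on $V_t$ give
$$
\langle g_t,\hat y_t-x\rangle\le V_t(x)-V_{t+1}(x)+\frac{L^2}{2\gamma}. \tag{6}
$$
Since $\hat x_{j,t}-x_{j,t}=b_t(x_{j,t}-x_{j,t-1})$, convexity gives
$$
b_t(H_t-H_{t-1})\le\frac1n\sum_j\langle\nabla f_j(x_{j,t}),\hat x_{j,t}-x_{j,t}\rangle. \tag{7}
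$$
Add $H_t-M_t(x)=2L\rho+\frac1n\sum_j\langle\nabla f_j(x_{j,t}),x_{j,t}-x\rangle$ to (7). By Lemma 1, the left side of (4) is at most $\langle g_t,\hat y_t-x\rangle+3L\rho$. Now (6) and $L^2/\gamma\le L\rho$ prove (4).

The right side of (7) is also at most $\langle g_t,\hat y_t-y_t\rangle+2L\rho$. Hence (6) with $x=y_t$ gives
$$
b_t(H_t-H_{t-1})\le V_t(y_t)-W_t+3L\rho.
$$
The function $V_t$ is $\gamma$-strongly convex and vanishes at $\hat y_t$, and $\|\hat y_t-y_{t-1}\|=(b_t+1)v_t$. Therefore
$$
V_t(y_t)\le V_t(y_{t-1})-\frac{V_t(y_{t-1})}{b_t+1}-\frac\gamma2b_tv_t^2\le V_t(y_{t-1})-\gamma b_tv_t^2 .
$$
For $t\ge2$ we have $V_t(y_{t-1})=W_{t-1}$. For $t=1$, (6) gives $V_1(y_0)\le L^2/(2\gamma)\le L\rho$. In both cases (5) follows. ∎

**Lemma 3.** Suppose also that $b_k\le k$ and that $k/b_k$ is nonincreasing for $1\le k\le t$. Then for all $x\in\mathcal X$,
$$
(t+1)H_t-\sum_{k=0}^tM_k(x)+\gamma\sum_{k=1}^t(k-b_k)v_k^2\le\gamma d(x)+\nu\Big(1+\sum_{k=1}^t\frac k{b_k}\Big). \tag{8}
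$$

*Proof.* For $k\ge1$, add $c_k=k/b_k-1$ times (5) to (4):
$$
(k+1)H_k-kH_{k-1}-M_k(x)+\gamma(k-b_k)v_k^2\le V_k(x)-V_{k+1}(x)+c_k(W_{k-1}-W_k)+\frac{\nu k}{b_k}.
$$
Sum over $k$ and add (4) at time $0$. The $W$ terms have a nonpositive sum, because $W_0=0$, $W_k\ge0$, and $c_k$ is nonnegative and nonincreasing. ∎

### 4.3 Non-ergodic rate with short travel

**Theorem 1.** Let Assumptions 1–3 hold, with $d(x^*)\le R^2$, $0<\varepsilon\le LR$ and $0<\delta\le1$. Run Algorithm 1 with
$$
T=\Big\lceil\frac{64\chi L^2R^2}{\delta^2\varepsilon^2}\Big\rceil,\qquad\gamma=\frac{\varepsilon T}{2R^2},\qquad b_t=\frac t2\sqrt{\frac tT}.
$$
Then every agent satisfies $f(x_{i,t})-f^*\le\varepsilon T/(t+1)$ for $1\le t\le T$, and
$$
\ell_{i,T}\le R\sqrt{\ln\frac{15LR}{\delta\varepsilon}}+12\,\delta R. \tag{9}
$$

*Proof.* The parameters satisfy
$$
4L\sqrt{\chi T}/\gamma\le\delta R. \tag{10}
$$
Since $1+\sum_{k\le t}k/b_k\le4\sqrt{Tt}$, the last term of (8) is at most $\gamma\delta^2R^2\sqrt{t/T}$. With $x=x^*$ and $w_k=k-b_k$, we obtain
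$$
\frac{t+1}\gamma(H_t-f^*)+\sum_{k=1}^tw_kv_k^2\le R^2\Big(1+\delta^2\sqrt{t/T}\Big),\qquad1\le t\le T. \tag{11}
$$
Together with (3), this proves the error bound.

Put $\Lambda=\ln(15LR/(\delta\varepsilon))$ and $k_0=\lceil\delta\gamma R/L\rceil\le T$. By (2) and (10), $\sum_{k\le k_0}v_k\le\frac54\delta R$. Also $1/w_k\le1/k+1/\sqrt{kT}\le2/k$, so
$$
\sum_{k_0<k\le T}\frac1{w_k}\le\ln\frac{2LR}{\delta\varepsilon}+2\le\Lambda.
$$

Let $\mu_k=\min\{\sqrt\Lambda,\ \delta^{-1}(T/k)^{1/4}\}$, which is nonincreasing. As $H_t\ge f^*$, summation by parts in (11) gives
$$
\sum_{k\le T}\mu_kw_kv_k^2\le R^2\Big(\mu_1+\delta^2\sum_{k\le T}\mu_k\frac{\sqrt k-\sqrt{k-1}}{\sqrt T}\Big)\le R^2(\sqrt\Lambda+2\delta),
$$
where the last step uses $\int_0^1s^{-1/4}\,d\sqrt s=2$. Moreover,
$$
\sum_{k_0<k\le T}\frac1{\mu_kw_k}\le\sqrt\Lambda+2\delta\sum_{k\le T}\frac{(k/T)^{1/4}}k\le\sqrt\Lambda+8\delta.
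$$
The inequality $v_k\le\frac{\mu_kw_kv_k^2}{2R}+\frac R{2\mu_kw_k}$ now yields $\sum_{k_0<k\le T}v_k\le R(\sqrt\Lambda+5\delta)$.

By (10), the disagreement term in (2) is at most
$$
\frac{4L\sqrt T}\gamma\int_0^\infty\min\{2s,\chi\}s^{-3/2}ds=\frac{4L\sqrt T}\gamma\cdot4\sqrt{2\chi}\le4\sqrt2\,\delta R.
$$
Since $\frac54+5+4\sqrt2<12$, (9) follows. ∎

### 4.4 Minimax travel

In the proofs of the next two lemmas we rescale to $L=D=1$. With $u$ as in (1), put $\kappa=(2u+4)^{-1/2}$. Then
$$
4\kappa^2+2u\kappa^2=1,\qquad\varepsilon=\tfrac12\kappa e^{-u},\qquad S:=S(\varepsilon)=\kappa\big(u+\tfrac32\big). \tag{12}
$$

The lower bound reveals the minimizer one coordinate at a time, as in [6, 12]. Whenever the method comes within $\kappa$ of the part already revealed, the target makes a short orthogonal move. This resembles Besicovitch's strategy in the lion-and-man problem [18].

**Lemma 4.** Let $n=1$, $0<\varepsilon\le LD/4$ and $\eta>0$. There is a random Euclidean instance on which every method has $\varepsilon$-travel at least $S(\varepsilon)-\eta D$ with probability at least $1-\eta$.

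*Proof.* **The instance.** Fix a large integer $K$ and set
$$
a=\kappa\sqrt{2u/K},\qquad \zeta=1/K,\qquad q=\sqrt{1+(a+\zeta)^2/\kappa^2},\qquad c=\sqrt{\kappa^2+(a-\zeta)_+^2}-\kappa.
$$
As $K\to\infty$, we have $q^K\to e^u$ and $Kc\to u\kappa$. We may therefore assume $\varepsilon q^K\le\kappa$.

Take $m=1+K^7$ and $j_0=1$. Divide the other coordinates into $K$ blocks of size $K^6$, and draw $j_k$ uniformly and independently from block $k$. Define
$$
x^*=2\kappa e_{j_0}+a\sum_{k=1}^Ke_{j_k},\qquad
\phi_k(x)=\Big(\sum_{l=0}^k\big(x(j_l)-x^*(j_l)\big)^2\Big)^{1/2},\qquad
f^k=\max_{0\le l\le k}q^{-l}\phi_l .
$$
The instance is $f^K$. It is convex and $1$-Lipschitz, its minimum is $0$ at $x^*$, and $\|x^*\|_2=1$. The oracle returns the subgradient of least norm, so its answer depends only on the function near the test point.

**Unseen coordinates stay small.** Fix the random seed of the method, and let $(x^k_t)$ be its run on $f^k$. This run does not depend on $j_{k+1}$. Let $B_k$ be the event that $|x^k_t(j_{k+1})|>\zeta$ at some time $t$ by which this run has travelled at most $S$.

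For any fixed vector $w$, $\mathbb E|w(j_{k+1})|\le K^{-3}\|w\|_2$. Summing over the steps and applying Markov's inequality gives $\Pr(B_k)\le S/(\zeta K^3)$. Hence, with probability at least $1-S/K$, none of $B_0,\dots,B_{K-1}$ occurs. Assume this from now on.

**The runs agree.** Write $x_t=x_t^K$. Suppose $f^K(x_\tau)\le\varepsilon$ and the travel up to $\tau$ is at most $S$, since otherwise there is nothing to prove. Then $\phi_K(x_\tau)\le\varepsilon q^K\le\kappa$. Because $\phi_k\le\phi_{k+1}$, the times $t_k=\min\{t:\phi_k(x_t)\le\kappa\}$ satisfy $t_0\le\dots\le t_K\le\tau$.

We claim that $x^k_t=x_t$ for $t\le t_k$. This holds for $k=K$. Assume it for $k+1$, and suppose that runs $k$ and $k+1$ agree up to a time $t<t_k$. Their common point $x_t$ satisfies $|x_t(j_{k+1})|\le\zeta$ and $\phi_k(x_t)>\kappa$. Hence
$$
\phi_{k+1}(x_t)^2\le\phi_k(x_t)^2+(a+\zeta)^2<q^2\phi_k(x_t)^2 .
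$$
So $f^{k+1}=f^k$ near $x_t$, the two runs receive the same answer, and they agree at time $t+1$. Induction on $t$, and then downward on $k$, proves the claim.

**The travel.** The claim gives $|x_{t_k}(j_{k+1})|\le\zeta$ for $k<K$. Since $\phi_k(x_{t_k})\le\kappa$, it follows that $\phi_{k+1}(x_{t_k})-\phi_k(x_{t_k})\ge c$. Each $\phi_k$ is $1$-Lipschitz, so the travel up to $\tau$ is at least
$$
\begin{aligned}
&\phi_0(0)-\phi_0(x_{t_0})+\sum_{k=1}^K\big[\phi_k(x_{t_{k-1}})-\phi_k(x_{t_k})\big]+\phi_K(x_{t_K})-\phi_K(x_\tau)\\
&\qquad\ge2\kappa+Kc-\varepsilon q^K .
\end{aligned}
$$
As $K\to\infty$, this tends to $2\kappa+u\kappa-\kappa/2=S$. ∎

**Lemma 5.** Let Assumption 3 hold, and let $0<\varepsilon\le LD/4$ and $\eta>0$. There are parameters for which Algorithm 1, with $d=\frac12\|\cdot\|_2^2$, has $\varepsilon$-travel at most $S(\varepsilon)+\eta D$ on every Euclidean instance.

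*Proof.* **A potential.** Let $\omega(s)=1/(2s)$ for $0<s\le1$ and $\omega(s)=(1-s/2)_+$ for $s\ge1$. Then $s\omega(s)$ is nonincreasing and $\omega(s)+\omega(1/s)\ge1$.

Suppose $0<E/r\le p\le1$, and put $s=E/(p\kappa)$. Then $E/\kappa\le s$ and $\kappa/r\le1/s$. Monotonicity of $s\omega(s)$ gives $p\,\omega(E/\kappa)\ge\omega(s)$ and $\frac E{pr}\omega(\kappa/r)\ge\omega(1/s)$. Therefore
$$
p^2\,\omega(E/\kappa)+\frac Er\,\omega(\kappa/r)\ge p. \tag{13}
$$
Define
$$
U(E,r)=\int_\varepsilon^E\omega(s/\kappa)\,ds+\int_0^r\omega(\kappa/s)\,ds.
$$
This is nondecreasing in both arguments, and by (12),
$$
U(\infty,1)=\Big(\frac\kappa2\ln\frac\kappa\varepsilon+\frac\kappa4\Big)+\Big(\frac\kappa2-\frac\kappa2\ln2+\frac{1-\kappa^2}{4\kappa}\Big)=S. \tag{14}
$$

**One block of iterations.** For a large integer $N$, take $\gamma=N^3$ and $b_t=N$ for $t\ge1$. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $\chi$. Here $V_t(x)=\frac\gamma2\|x-\hat y_t\|_2^2$, and Lemma 1 gives
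$$
v_t\le N^{-3},\qquad\rho,\nu=O(N^{-3}),\qquad\|\hat y_{t+1}-y_t\|_2=O(N^{-2}),\qquad W_t=O(N^{-1}).
$$

Divide time into blocks of $N^2$ iterations. For one block, let $E,r$ be the values of $f(y)-f^*$ and $\|y-x^*\|_2$ at its start, and $E',r'$ their values at its end. Let $p/N$ be the travel of $y$ in the block, so that $0\le p\le1$.

Suppose $E>\varepsilon-\rho$ and $r\le1$. Then $\varepsilon/2\le E\le r$ for large $N$. Sum (5) over the block, divide by $N$, and use (3) and the Cauchy–Schwarz inequality:
$$
E-E'\ge p^2/N-O(N^{-2}). \tag{15}
$$
Within the block, $H_t-f^*\ge E-1/N$. Summing (4) at $x=x^*$ and dividing by $\gamma$ gives
$$
\tfrac12(r^2-r'^2)\ge E/N-O(N^{-2}). \tag{16}
$$
Since $r(r-r')\ge\frac12(r^2-r'^2)$, we obtain
$$
p/N\ge r-r'\ge\frac E{rN}-O(N^{-2}). \tag{17}
$$

Thus $p$ is within $O(1/N)$ of the interval $[E/r,1]$, and (13) holds up to an error $O(1/N)$. The partial derivatives of $U$ are bounded and Lipschitz on $[\varepsilon/4,2]^2$, and $E$ and $r$ change by at most $1/N$ in the block. Combining (13), (15) and (17) gives
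$$
U(E,r)-U(E',r')\ge p/N-O(N^{-2}). \tag{18}
$$

**All blocks.** Stop at the first block boundary where $f(y)-f^*\le\varepsilon-\rho$. By (3), every agent then has error at most $\varepsilon$. If this happens at time $0$, we are done.

Otherwise, (16) shows that $r\le1$ is preserved and that only $O(N)$ blocks are run. The final error of $y$ is at least $\varepsilon-O(1/N)$, so the final potential is at least $-O(1/N)$. Summing (18) and using (14) bounds the travel of $y$ by $S+O(1/N)$. The disagreement term in (2) consists of $O(N^3)$ summands of size $O(N^{-4})$. Taking $N$ large completes the proof. ∎

**Theorem 2.** Under Assumptions 1 and 3, for $0<\varepsilon\le LD/(4n)$,
$$
S(n\varepsilon)\le S_{\mathcal G}(\varepsilon)\le S(\varepsilon).
$$
In particular, the minimax travel of one agent is exactly (1). For every fixed network,
$$
S_{\mathcal G}(\varepsilon)=D\sqrt{\tfrac12\ln(LD/\varepsilon)}+o(1)\qquad(\varepsilon\to0).
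$$

*Proof.* The upper bound is Lemma 5.

For the lower bound, give agent 1 the instance of Lemma 4 for accuracy $n\varepsilon$, and give every other agent the zero function. Even with instantaneous communication, the network is then a single-agent method for choosing $x_{1,t}$. Error $\varepsilon$ for $f$ means error $n\varepsilon$ for $f_1$. Averaging over the random instance and letting $\eta\to0$ gives the bound.

Finally,
$$
S(\varepsilon)=\tfrac D2\big(\sqrt{2u+4}-1/\sqrt{2u+4}\big),\qquad u=\ln(LD/\varepsilon)-O(\ln\ln(LD/\varepsilon)).
$$
So $S(\varepsilon)$ and $S(n\varepsilon)$ both have the stated expansion. ∎

**Remark 1.** With $R=D/\sqrt2$, Theorem 1 gives travel at most $S_{\mathcal G}(\varepsilon)+9\delta D+o(1)$, with an explicit stopping time. For fixed $\delta$ and $\mathcal G$, its iteration count has the optimal order $(LD/\varepsilon)^2$ [6]. Its dependence on the network is weaker than that of [7].

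**Remark 2.** Suppose Assumption 1 is relaxed to individual Lipschitz constants whose mean is at most $L$. Then the minimax travel is exactly $S(\varepsilon)$ on every network. The lower bound uses $f_1=nf^K$. The proofs of Lemmas 1, 2 and 5 hold with $\rho_t$ and $\rho$ multiplied by $n$.

## 5 Extension to Coupled Constraints

Consider
$$
\min_{x_i\in\mathcal X_i}\ \frac1n\sum_if_i(x_i)\quad\text{subject to}\quad\frac1n\sum_ih_i(x_i)\le0 .
$$
The sets $\mathcal X_i$ are compact and convex. The functions $f_i$ and $h_i:\mathcal X_i\to\mathbb R^m$ are continuous and convex, with $\|h_i\|_2\le L$. In this section $f^*$ denotes the optimal value of this problem. Put
$$
\psi_i(\lambda)=\max_{x\in\mathcal X_i}\{-f_i(x)-\langle\lambda,h_i(x)\rangle\},\qquad\psi=\frac1n\sum_i\psi_i.
$$
A maximizer $x_i(\lambda)$ supplies the subgradient $-h_i(x_i(\lambda))$. We assume that some $\lambda^*\ge0$ with $\|\lambda^*\|_2\le D$ satisfies $\psi(\lambda^*)=-f^*$.

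**Algorithm 2.** Apply Algorithm 1 to the functions $\psi_i$ on $\mathbb R^m_+$, with $d=\frac12\|\cdot\|_2^2$, $R=D/\sqrt2$ and the parameters of Theorem 1. Call the test points $\lambda_{i,t}$. Agent $i$ returns $\bar x_i=\frac1{T+1}\sum_{t=0}^Tx_i(\lambda_{i,t})$.

**Theorem 3.** Let Assumption 3 hold, and put $\bar f=\frac1n\sum_if_i(\bar x_i)$ and $\bar h=\frac1n\sum_ih_i(\bar x_i)$. Then
$$
\psi(\lambda_{i,T})-\psi(\lambda^*)\le\varepsilon,\qquad\|\bar h_+\|_2\le\frac{5\varepsilon}{2D},\qquad|\bar f-f^*|\le\frac{5\varepsilon}2,
$$
and the total variation of each agent's prices satisfies (9).

Conversely, let $\varepsilon\le LD/(4n)$, and consider any method that starts from zero prices and observes only the cost and resource use of best responses. To bring all dual errors to $\varepsilon$, it needs worst-case expected price variation at least $S(n\varepsilon)$ at some agent.

*Proof.* The dual error and variation bounds are Theorem 1. The models for the dual problem are
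$$
M_t(\lambda)=-\frac1n\sum_j\big[f_j(x_j(\lambda_{j,t}))+\langle\lambda,h_j(x_j(\lambda_{j,t}))\rangle\big].
$$
Apply (8) at $t=T$, where its last term is at most $\gamma R^2$. Using $H_T\ge-f^*$ and convexity, we obtain
$$
\bar f-f^*+\langle\lambda,\bar h\rangle\le\frac\varepsilon2\Big(1+\frac{\|\lambda\|_2^2}{D^2}\Big)\qquad\text{for all }\lambda\ge0.
$$
The choice $\lambda=0$ gives $\bar f-f^*\le\varepsilon/2$. The definition of $\lambda^*$ gives $\bar f-f^*+\langle\lambda^*,\bar h\rangle\ge0$. If $\bar h_+\neq0$, the standard choice $\lambda=\lambda^*+D\bar h_+/\|\bar h_+\|_2$ then gives $D\|\bar h_+\|_2\le5\varepsilon/2$. In all cases $\bar f-f^*\ge-D\|\bar h_+\|_2$.

For the converse, rescale to $L=D=1$ and take the instance of Lemma 4 for accuracy $n\varepsilon$, with $\lambda^*=x^*\ge0$. Let $Q$ be the convex hull of the sets
$$
\{x\in\operatorname{span}(e_{j_0},\dots,e_{j_l}):\|x\|_2\le q^{-l}\},\qquad0\le l\le K.
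$$
Then $f^K(\lambda)=\max_{x\in Q}\langle x,\lambda^*-\lambda\rangle$. This is $\psi_1$ for $\mathcal X_1=Q$, $f_1(x)=-\langle\lambda^*,x\rangle$ and $h_1(x)=x$. Give the other agents zero data, so that $f^*=0=-\psi(\lambda^*)$. Observing the least-norm best response and its cost is equivalent to the oracle of Lemma 4, so the proof of Theorem 2 applies. ∎

## 6 A Worked Comparison

The first two rows of Table 1 can be checked in closed form on the classical instance from [6]. Give every agent
$$
f(x)=\max\{x(1),\dots,x(m),-1/\sqrt m\},
$$
so that $L=D=1$, and let the oracle select the first maximal coordinate. Run DSA₂ as in [1], with $d=\frac12\|\cdot\|_2^2$ and $\gamma_t=\theta\sqrt{t+1}$ for a fixed $\theta>0$.

By induction, for $t<m$ the oracle returns $e_{t+1}$ and the error equals $1/\sqrt m$. For $1\le t<m$,
$$
\hat x_t=-\frac1{\theta\sqrt t}\sum_{j\le t}e_j,\qquad x_{t-1}(j)=-\frac1{\theta t}\sum_{k=j}^{t-1}\frac1{\sqrt k}.
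$$
There are at least $t/4$ indices $j$ with $3t/4<j\le t$, and each has $|x_{t-1}(j)|\le1/(2\theta\sqrt t)$. Hence
$$
\|x_t-x_{t-1}\|_2=\frac{\|\hat x_t-x_{t-1}\|_2}{t+1}\ge\frac1{4\theta(t+1)}.
$$
DSA₂ therefore travels at least $(\ln m-1)/(4\theta)$ before its error falls below $1/\sqrt m$. Plain dual averaging tests at $\hat x_t$, receives the same subgradients, and travels at least $\sqrt{m-1}/\theta$. Taking $m=\lceil\varepsilon^{-2}\rceil-1$ gives the two rows.

By contrast, (1) gives $S\approx1.38$, $2.01$ and $2.91$ for $\varepsilon=10^{-2}$, $10^{-4}$ and $10^{-8}$.

## 7 Conclusion

We have determined how far the test points of a nonsmooth convex optimization method must travel. The answer is exact for one agent, and exact up to a vanishing additive term on every fixed network. Damping the second average of DSA₂ essentially attains this distance at the optimal order of iterations, for both coupled costs and coupled constraints.

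Two questions remain open. Unlike DSA₂, our parameters depend on the target accuracy, and we do not know whether one run can be optimal in both senses at all accuracies. We also have not closed the gap between $S(n\varepsilon)$ and $S(\varepsilon)$ when $n$ grows with $1/\varepsilon$.

## References

[1] C. Liu, H. Li, Y. Shi. A unitary distributed subgradient method for multi-agent optimization with different coupling sources. *Automatica* 114, 2020.

[2] Yu. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.* 165, 2015.

[3] Yu. Nesterov, V. Shikhman. Dual subgradient method with averaging for optimal resource allocation. *European J. Oper. Res.* 270, 2018.

[4] J. Duchi, A. Agarwal, M. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Trans. Automat. Control* 57, 2012.

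[5] Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 2009.

[6] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. arXiv:1806.00291.

[8] D. Kovalev, E. Borodich, A. Gasnikov, D. Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031.

[9] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.

[10] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. arXiv:1908.01089.

[11] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

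[12] J. Friedman, N. Linial. On convex body chasing. *Discrete Comput. Geom.* 9, 1993.

[13] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. arXiv:1811.00999.

[14] D. Martínez-Rubio, C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701.

[15] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[16] O. Sebbouh, R. Gower, A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.

[17] A. Chambolle, C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166, 2015.

[18] J. E. Littlewood. *A Mathematician's Miscellany*. Methuen, 1953.
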